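\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\dens}{dens}
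\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title[A Weyl law for periodic trajectories]{A Weyl law for the length of equidistributed periodic trajectories of driftless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A periodic trajectory is an \emph{$N$-design} if its time averages agree with space averages on all Laplace eigenfunctions with eigenvalue at most $N^2$. On a compact simple Lie group, and for large $N$, these are regular reference trajectories with the best possible Gramian. For every bracket-generating distribution of constant rank $m\geq 2$ on a closed connected Riemannian $n$-manifold $M$, we prove that the infimal length of an $N$-design, its speed being unconstrained, is asymptotic to $c(n,m)\vol(M)N^{n-1}$. The constant depends only on the dimension and the rank, and not on the Lie brackets. We bound it explicitly but do not compute it. Under a bound on the speed we show that the least period has order $N^{n-1}$.
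\end{abstract}

\maketitle

\section{Introduction}

This article concerns the cost of good periodic reference trajectories for driftless control systems. Its starting point is Ara\'ujo's paper~\cite{araujo}, which builds on~\cite{spr}. There, a periodic trajectory on a compact semisimple Lie group is tracked locally by an explicit feedback, provided it is \emph{regular}, which amounts to the invertibility of a Gramian. Regular periodic trajectories exist for all bracket-generating systems~\cite{coron,sontag}, but regularity says nothing about how well the Gramian is conditioned. The ideal references are those whose time averages equal Haar averages in all representations up to some frequency $N$. We call them $N$-designs, and we ask how long they have to be.

The question makes sense for any bracket-generating distribution of constant rank $m\geq2$ on a closed connected Riemannian manifold $M$ of dimension $n$. Our main result is that the infimal length $L(N)$ of an $N$-design, with no constraint on its speed, satisfies
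\begin{align}
L(N)\sim c(n,m)\vol(M)\,N^{n-1},\qquad N\to\infty, \label{eq:intro}
\end{align}
where $c(n,m)>0$ depends on $n$ and $m$ alone. If brackets of length $s$ are needed to span the tangent space, then travelling between two points at distance $1/N$ may take a length of order $N^{-1/s}$. Nevertheless the brackets affect neither the exponent nor the constant in~\eqref{eq:intro}.

Earlier work deals with unconstrained curves, that is, with $m=n$. Ehler and Gr\"ochenig~\cite{eg} introduced design curves on spheres, with averages taken in arclength, and showed that their length is at least of order $N^{n-1}$. Lindblad~\cite{lindblad} attained this order on all spheres with \emph{weighted} design curves, whose speed may vary as it does here. Ehler~\cite{ehler} recently attained it with arclength averages on every closed connected manifold, in analogy with the theorem of Bondarenko, Radchenko and Viazovska~\cite{brv} on point designs. These results determine the order of growth. Exact minima are known on flat tori for certain frequency sets~\cite{ehlertorus}, but as far as we know the convergence of $L(N)/N^{n-1}$ is new even for unconstrained curves on $S^2$. In form, \eqref{eq:intro} resembles the Beardwood--Halton--Hammersley theorem~\cite{bhh} and the Weyl law for the volume spectrum~\cite{lmn}, and we borrow the general plan of comparing with a flat problem on cubes. Our additional difficulty is that cutting and pasting destroys about $N^n$ exact equations, which must be restored with positive weights and at negligible cost.

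In Section~\ref{sec:problem} we state the results and reduce the construction of designs to a positivity property of closed paths. Section~\ref{sec:band} collects the facts on band-limited functions that connect $M$ with $\R^n$. In Section~\ref{sec:patterns} we define $c(n,m)$ by means of periodic families of polygons in $\R^n$, and prove the central step: an almost exact family can be made exact, and stably so, by adding very little length. Section~\ref{sec:weyl} contains the proof of~\eqref{eq:intro}. Finally, in Section~\ref{sec:existence} we bound the speed and show that the least period still has order $N^{n-1}$. For that problem, and for arclength averages, we do not obtain an asymptotic constant.

For the theorems of Chow--Rashevskii and Krener see~\cite{as}. Some standard notions are recalled in footnotes.

\section{The shortest design problem} \label{sec:problem}

Let $M$ be a closed connected Riemannian manifold of dimension $n$, and $\D\subset TM$ a smooth bracket-generating subbundle of rank $m$, where $2\leq m\leq n$. A \emph{trajectory} is a smooth curve $\cv{x}:\R\to M$ tangent to $\D$. It may stop and it may retrace itself. The length of a periodic trajectory is taken over one period. A \emph{horizontal path} is a finite concatenation of integral arcs of unit vector fields tangent to $\D$.\footnote{By the Chow--Rashevskii Theorem any two points are joined by such a path, and the infimum of the lengths is a distance which induces the topology of $M$. A closed horizontal path becomes a periodic trajectory if we let it stop to infinite order at each corner.}

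We fix a probability measure $\mu$ on $M$ with smooth positive density, for instance the normalized volume. Let $\Pi_N$ be the real span of the eigenfunctions of $-\Delta$ with eigenvalue at most $N^2$. For $f\in\Pi_N$ we write $\|f\|_1=\int|f|\dd\mu$.

\begin{Def}
A $T$-periodic trajectory $\cv{x}$ is an \emph{$N$-design} if
\begin{align*}
\frac1T\int_0^T f(\cv{x}(t))\dd t=\int_M f\dd\mu,\quad\forall f\in\Pi_N.
\end{align*}
It is an \emph{$\varepsilon$-approximate $N$-design} if the two sides differ by at most $\varepsilon\|f\|_1$. We denote by $L(N)$ the infimum of the lengths of all $N$-designs. Prescribing $T$ does not change it.
\end{Def}

The motivating case is a compact connected Lie group $G$, with a bi-invariant metric and Haar measure $\mu$, and the left-invariant system
\begin{align}
\cv{x}'=\sum_{k=1}^m u_kX_k(\cv{x}), \label{eq:sys}
\end{align}
where $X_1,\dots,X_m$ generate the Lie algebra $\mathfrak g$. After a linear change of controls they are orthonormal, and then the length is the control effort $\int_0^T|u|\dd t$. Let $P$ be the orthogonal projection of $\mathfrak g$ onto their span. A periodic trajectory is regular in the sense of~\cite{araujo} exactly when
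\begin{align*}
\mathcal G=\frac1T\int_0^T\Ad(\cv{x}(t))\,P\,\Ad(\cv{x}(t))^{-1}\dd t
\end{align*}
is invertible. Since $\tr\mathcal G=m$, the least eigenvalue of this Gramian is at most $m/n$.

\begin{Prop}
Let $\cv{x}$ be an $N$-design of~\eqref{eq:sys}, and $\pi$ an irreducible unitary representation of $G$ with Casimir eigenvalue at most $N^2/4$. For every operator $A$ on the space of $\pi$,
\begin{align*}
\frac1T\int_0^T\pi(\cv{x}(t))\,A\,\pi(\cv{x}(t))^{-1}\dd t=\frac{\tr A}{\dim\pi}\,\mathrm{id}.
\end{align*}
In particular, if $G$ is simple and $N$ is large, then $\cv{x}$ is regular and $\mathcal G=\frac mn\,\mathrm{id}$.
\begin{proof}
For an orthonormal basis $\{Z_j\}$ of $\mathfrak g$, the triangle inequality gives $\sum_j\|[\mathrm{d}\pi(Z_j),A]\|^2\leq N^2\|A\|^2$ for all $A$, in the Hilbert--Schmidt norm. Hence the entries of $x\mapsto\pi(x)A\pi(x)^{-1}$ have real and imaginary parts in $\Pi_N$, and Schur's Lemma computes their Haar averages. For the last claim take for $\pi$ the complexified adjoint representation and $A=P$.
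\end{proof}
\end{Prop}

Let $\omega_d$ be the volume of the unit ball of $\R^d$, and $\Theta_d$ the greatest density of a lattice packing of balls in $\R^d$.

\begin{Thm} \label{thm:main}
There are constants $c(n,m)$, depending only on $n$ and $m$, with
\begin{align}
\frac{8\sqrt{n+2}}{3}\,\frac{\omega_n}{(4\pi)^n}\leq c(n,n)\leq\dots\leq c(n,2)\leq\frac{\omega_{n-1}}{(4\pi)^{n-1}\Theta_{n-1}}, \label{eq:bounds}
\end{align}
such that the following holds for all $M$, $\D$ and $\mu$ as above.
\begin{enumerate}
\item $\displaystyle\lim_{N\to\infty}N^{1-n}L(N)=c(n,m)\vol(M)$.
\item If $\cv{x}_N$ is an $\varepsilon_N$-approximate $N$-design and $\varepsilon_N\to0$, then
\begin{align*}
\liminf_{N\to\infty}N^{1-n}\len(\cv{x}_N)\geq c(n,m)\vol(M).
\end{align*}
If $N^{1-n}\len(\cv{x}_N)$ converges to this bound, then the normalized arclength measure of $\cv{x}_N$ converges weakly to the normalized volume of $M$.
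\end{enumerate}
\end{Thm}

On the unit sphere $S^n$, the polynomials of degree at most $t$ form $\Pi_N$ with $N^2=t(t+n-1)$. So on $S^2$ the infimal length divided by $t$ has a limit, which lies in $[4/3,2]$. On $S^3=\mathrm{SU}(2)$, with either two or three controls, the infimal length divided by $t^2$ has a limit in $[\sqrt5/9,\sqrt3/4]$.

\begin{Thm} \label{thm:bounded}
There is $C=C(M,\D,\mu)$ such that, for all $N\geq1$ and $T\geq CN^{n-1}$, there is a $T$-periodic $N$-design with speed at most $1$.
\end{Thm}

The exponent is optimal by Theorem~\ref{thm:main}. We end this section with two elementary tools. The first separates the choice of a path from the choice of its timing. It is the duality argument commonly used to produce positive quadrature formulas, as in~\cite{mnw}.

\begin{Lem} \label{lem:time}
Let $\gamma$ be an $S$-periodic trajectory and $J$ a linear functional on $\Pi_N$. Assume that $J(f)>0$ for every nonzero $f\in\Pi_N$ which is nonnegative on $\gamma$. Then there is a smooth $S$-periodic function $w>0$ with $J(f)=\int_0^Sf(\gamma(s))w(s)\dd s$ for all $f\in\Pi_N$.
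\begin{proof}
The functionals of this form make up a convex cone in the finite-dimensional space $\Pi_N^*$. If $J$ is not among them, there is $f\neq0$ with $J(f)\leq\int f(\gamma)w\dd s$ for all $w$. Rescaling $w$ shows that $J(f)\leq0$ and that all these integrals are nonnegative. Then $f\geq0$ on $\gamma$, a contradiction.
\end{proof}
\end{Lem}

When $J(f)=\int f\dd\mu$, the time change $\mathrm{d}t=w\dd s$ turns $\gamma$ into an $N$-design of the same length. The second tool is the parity argument familiar from the postman and travelling salesman problems. We use it both for horizontal paths and for polygons.

\begin{Lem} \label{lem:join}
Let $\Gamma$ be a finite connected graph whose edges are paths of total length $L_0$. Let $\alpha_1,\dots,\alpha_K$ be paths each of whose endpoints is joined to a vertex of $\Gamma$ by a path of length at most $\varepsilon$. Then some closed path contains all the $\alpha_i$ and has length at most $\sum_i\len(\alpha_i)+2K\varepsilon+2L_0$.
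\begin{proof}
Prolong each $\alpha_i$ to vertices of $\Gamma$ and regard it as a new edge. Choose a route in $\Gamma$ between the ends of each new edge. Take once every new edge and every edge of $\Gamma$ which the routes use an odd number of times in total. Take the other edges of $\Gamma$ twice. The resulting multigraph is connected and all its degrees are even, so it has an Eulerian circuit.
\end{proof}
\end{Lem}

\section{Some results on band-limited functions} \label{sec:band}

For $0<a\leq2$ let $\B_a$ be the space of real continuous functions $F\in L^1(\R^n)$ with spectrum\footnote{The spectrum of $F$ is the support of $\hat F(\xi)=\int F(x)e^{-ix\cdot\xi}\dd x$. On $\R^n$ the norm $\|\cdot\|_1$ refers to Lebesgue measure. We write $F^-=\max(-F,0)$, so that $|F|=F+2F^-$.} in $\{|\xi|\leq a\}$. We identify $\R^m$ with $\R^m\times\{0\}\subset\R^n$. For $F\in\B_2$ and a positive measure $\nu$ on $\R^n$ set
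\begin{align*}
F^\sharp(x)=\int\frac{|F(v)|\dd v}{(1+|x-v|)^{n+1}},\qquad\|\nu\|_*=\sup_{x\in\R^n}\nu(B(x,1)).
\end{align*}
All $F\in\B_2$ are reproduced by convolution with one Schwartz function. Hence, with $C$ depending only on $n$,
\begin{align}
|F(x+v)|+|\nabla F(x+v)|&\leq C(1+|v|)^{n+1}F^\sharp(x), \label{eq:point}\\
\int F^\sharp\dd\nu&\leq C\|\nu\|_*\|F\|_1. \label{eq:int}
\end{align}
Let $\err_a(\nu)\in[0,\infty]$ be the least constant such that $|\int F\dd\nu-\int F\dd x|\leq\err_a(\nu)\|F\|_1$ on $\B_a$. Fix a Schwartz function $F_0\in\B_{1/2}$ which is nonnegative, and at least $1$ on the unit ball. Testing against its translates we get
\begin{align}
\err_1(\nu)\leq1\Longrightarrow\|\nu\|_*\leq2\|F_0\|_1. \label{eq:carleson}
\end{align}
Finally, since $2<\pi$, an integrable function $h$ on $\R^d$ with spectrum in $\{|\xi|\leq2\}$ has a sampling expansion $h=\sum_{j\in\Z^d}h(j)\chi(\cdot-j)$, with a fixed Schwartz function $\chi$ of integral $1$. Therefore
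\begin{align}
\int h=\sum_{j\in\Z^d}h(j),\qquad\int|h|\leq C\sum_{j\in\Z^d}|h(j)|. \label{eq:shannon}
\end{align}

\begin{Def}
A discrete set $E\subset\R^n$, invariant under $R\Z^n$ for some $R>0$, is \emph{$a$-robust} if there are $\kappa_0,C_0>0$ such that
\begin{align}
\int F\dd x\geq\kappa_0\|F\|_1-C_0\sum_{x\in E}F^-(x),\quad\forall F\in\B_a. \label{eq:robust}
\end{align}
\end{Def}

For example, $\Z^n$ is $2$-robust by~\eqref{eq:shannon}. The next lemma will allow us to build robust sets that are cheaper to visit. It says that a very small horizontal cluster of points controls a band-limited function on a large horizontal ball.

\begin{Lem} \label{lem:cluster}
Given $r,\delta,\varepsilon>0$, there are a finite set $Z\subset\R^m$ with $\sum_{z\in Z}|z|\leq\varepsilon$ and a constant $C$ such that
\begin{align*}
\sup_{y\in\R^m,\ |y|\leq r}|F(x+y)|\leq C\sum_{z\in Z}|F(x+z)|+\delta F^\sharp(x),\quad\forall F\in\B_2,\ x\in\R^n.
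\end{align*}
\begin{proof}
Let $\mathcal K$ be the closure, for locally uniform convergence, of the set of all functions $F(x+\cdot)/F^\sharp(x)$ with $F\neq0$. It is compact by~\eqref{eq:point}. Its elements are tempered and have compact spectrum, so they are real-analytic.

Take a dense sequence $\{v_i\}$ in the unit sphere of $\R^m$, and enumerate the points $\varepsilon2^{-i-j}v_i$, $i,j\geq1$, as $z_1,z_2,\dots$ Then $\sum_l|z_l|\leq\varepsilon$. An analytic function vanishing at all the $z_l$ vanishes on every line $\R v_i$, hence on $\R^m$. So the open sets
\begin{align*}
\Big\{H\in\mathcal K\ ;\ \sup_{y\in\R^m,\ |y|\leq r}|H(y)|<q\sum_{l\leq q}|H(z_l)|+\delta\Big\},\qquad q=1,2,\dots,
\end{align*}
cover $\mathcal K$. They increase with $q$, so one of them equals $\mathcal K$.
\end{proof}
\end{Lem}

We now compare $\Pi_N$ with the spaces $\B_a$. A chart of $M$ has \emph{distortion less than $b$} if the ratio between the Riemannian and the Euclidean norm of every nonzero tangent vector lies in $(1/b,b)$. Functions compactly supported in a chart are regarded as functions both on $M$ and on $\R^n$. The following is a standard fact of semiclassical analysis.

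\begin{Lem} \label{lem:chart}
Let $\psi$ be real, smooth and compactly supported in a chart of distortion less than $b$, and let $b<a\leq2$.
\begin{enumerate}
\item For $N\geq1$ and $f\in\Pi_N$ there is $F\in\B_a$ with
\begin{align*}
|F(x)-(\psi f)(x/N)|\leq CN^{-1}(1+|x|)^{-n-1}\|f\|_1,\quad\forall x\in\R^n,
\end{align*}
where $C$ does not depend on $N$ or $f$.
\item If $F\in\B_{1/b}$ is a Schwartz function, then the uniform distance from $\psi(x)F(N(x-x'))$ to $\Pi_N$ is $O(N^{-n-1})$, uniformly in $x'\in\R^n$.
\end{enumerate}
\begin{proof}
Let $\varphi$ be an $L^2$-normalized eigenfunction with eigenvalue $\lambda^2$. We claim that, for every $K$,
\begin{align}
\Big|\int\psi\,\varphi\,e^{-ix\cdot\xi}\dd x\Big|\leq C_K(1+\lambda+|\xi|)^{-K}\quad\text{if }|\xi|\geq b\lambda\text{ or }\lambda\geq b|\xi|. \label{eq:osc}
\end{align}
We may assume $\lambda+|\xi|\geq1$. Let $q=|\xi|_x^2-\lambda^2$, where $|\xi|_x$ is the Riemannian norm at $x$. On $\supp\psi$, the quantity $|q|$ is bounded below by a constant times $(\lambda+|\xi|)^2$. The transpose of $-\Delta-\lambda^2$ sends $he^{-ix\cdot\xi}$ to $(qh+D_\xi h)e^{-ix\cdot\xi}$, where $D_\xi$ is a differential operator with smooth coefficients that are affine in $\xi$. Thus $\psi$ can be replaced in the integral by $-D_\xi(\psi/q)$, which gains a factor $(\lambda+|\xi|)^{-1}$ together with all its derivatives. Iteration gives~\eqref{eq:osc}.

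Recall that $\|\varphi\|_\infty$ and the number of eigenvalues below $\lambda^2$ grow polynomially in $\lambda$. For (1), let $H=(\psi f)(\cdot/N)$ and $F=k*H$, where $k\in\B_a$ is a Schwartz function with $\hat k=1$ on $\{|\xi|\leq b\}$. Expand $f$ in eigenfunctions and apply~\eqref{eq:osc} with the amplitudes $x^\alpha\psi$. This shows that on $\{|\xi|\geq b\}$ each derivative of $\hat H$ is $O((N|\xi|)^{-K})\|f\|_1$ for all $K$. So every Schwartz seminorm of $H-F$ is $O(N^{-1})\|f\|_1$.

For (2), write $F$ as a Fourier integral and apply~\eqref{eq:osc} with $\psi$ multiplied by the volume density. The coefficients of our function on the eigenfunctions with $\lambda>N$ are then $O(\lambda^{-K})$ for all $K$, uniformly in $x'$, and we sum over these eigenfunctions.
\end{proof}
\end{Lem}

\begin{Prop} \label{prop:transfer}
Let $E$ be $a$-robust, with $1<a\leq2$. There are $\eta,\kappa>0$, depending only on $E$ and $a$, with the following property. Let $M$ be covered by finitely many open sets $Q_j$, each relatively compact in a chart of distortion less than $(1+a)/2$, and let $N$ be sufficiently large. Suppose that a set $X\subset M$ has, in the $j$-th chart, a point within $\eta/N$ of every point of $Q_j\cap N^{-1}E$, for all $j$. Then
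\begin{align*}
f\in\Pi_N,\quad f\geq0\text{ on }X\quad\Longrightarrow\quad\int f\dd\mu\geq\kappa\|f\|_1.
\end{align*}
\begin{proof}
Take a smooth partition of unity $\{\psi_j\}$ subordinate to $\{Q_j\}$. In the $j$-th chart write $\mathrm{d}\mu=\rho\dd x$, put $H=(\psi_j\rho f)(\cdot/N)$, and let $F\in\B_a$ be the approximation of $H$ given by Lemma~\ref{lem:chart}. For every $x\in E$ there is $x'$ with $|x'-x|\leq\eta$ and $H(x')\geq0$; if $x/N\notin Q_j$ take $x'=x$. For $\eta\leq1$, \eqref{eq:point} gives
\begin{align*}
F^-(x)\leq|F(x)-F(x')|+|F(x')-H(x')|\leq C\eta F^\sharp(x)+O(N^{-1})(1+|x|)^{-n-1}\|f\|_1.
\end{align*}
Sum over $E$ using~\eqref{eq:int}, and insert the result in~\eqref{eq:robust}. If $\eta$ is small in terms of $E$, $\kappa_0$ and $C_0$, we get $\int F\geq\frac{\kappa_0}2\|F\|_1-O(N^{-1})\|f\|_1$. The same then holds for $H$, that is,
\begin{align*}
\int\psi_jf\dd\mu\geq\frac{\kappa_0}2\int\psi_j|f|\dd\mu-O(N^{-n-1})\|f\|_1.
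\end{align*}
Summing over $j$ proves the claim with $\kappa=\kappa_0/4$.
\end{proof}
\end{Prop}

\section{Periodic patterns} \label{sec:patterns}

When $M$ is magnified $N$ times, $\D$ looks like a field of parallel planes. This suggests the following flat model. We denote by $\e_1,\dots,\e_n$ the standard basis of $\R^n$.

\begin{Def}
A \emph{pattern} $\PP$ of period $R>0$ is a finite family of polygonal paths $\beta_i$ in $\R^n$, with all sides parallel to $\R^m$, each of which ends at its initial point plus $R\e_1$. Its \emph{trace} is the union of the $R\Z^n$-translates of these paths, and its \emph{density} is
\begin{align*}
\dens\PP=R^{-n}\sum_i\len(\beta_i).
\end{align*}
A \emph{measure on $\PP$} is an $R\Z^n$-periodic positive Radon measure supported on the trace. We call $\PP$ \emph{exact} if some measure $\nu$ on $\PP$ has $\err_1(\nu)=0$, and we define
\begin{align*}
c(n,m)=\inf\{\dens\PP\ ;\ \PP\text{ is exact}\}.
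\end{align*}
\end{Def}

\begin{Rem} \label{rem:ops}
Three operations will be used.
\begin{enumerate}
\item Concatenating translates of the paths, we may replace the period by any multiple of it. The trace and the density do not change.
\item The map $x\mapsto x/s$ multiplies the density by $s^{n-1}$. If $\nu'$ is $s^{-n}$ times the image of $\nu$, then $\err_{sa}(\nu')=\err_a(\nu)$.
\item The periodization of any $F\in\B_2$ is a trigonometric polynomial with frequencies $|\xi|\leq2$. These form a space of dimension at most $(1+2R/\pi)^n$, which is at most $R^n$ when $R\geq3$. In that case, by Carath\'eodory's Theorem, a measure on $\PP$ can be replaced by one with at most $R^n$ atoms per period and no other mass, without changing its action on $\B_2$.
\end{enumerate}
\end{Rem}

\begin{Prop} \label{prop:bounds}
The inequalities~\eqref{eq:bounds} hold.
\begin{proof}
Monotonicity in $m$ is clear. Let $\Lambda\subset\mathbb Q^{n-1}$ be a lattice such that all nonzero vectors of $2\pi\Lambda^*$ have norm at least $1$. The lines $\R\times\Lambda$ form a pattern, which is exact by Poisson summation. Its density is $\omega_{n-1}(4\pi)^{1-n}$ divided by the density of the packing of balls of radius $1/2$ centred at $2\pi\Lambda^*$. Rational lattices are dense among all lattices, so the upper bound follows.

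For the lower bound let $K(x)$ be the mean of $e^{ix\cdot\xi}$ over the ball $\{|\xi|\leq1/2\}$. Then $K^2\in\B_1$ and $\int K^2=(4\pi)^n/\omega_n$. The mean of $\xi_1^2$ over this ball is $\sigma^2$, where $\sigma=1/(2\sqrt{n+2})$. So the map $x\mapsto e^{ix\cdot\xi}$, with values in the unit sphere of the normalized $L^2$ space of the ball, multiplies lengths by $\sigma$. Consequently $K(x)=\cos\alpha$ for an angle $0\leq\alpha\leq\sigma|x|$. The elementary inequality $\sin^2\alpha\leq3\alpha/4$ now gives
\begin{align*}
K(x)^2\geq\varphi(s):=\max\big(1-\tfrac34\sigma|s|,0\big)\quad\text{whenever }|x|\leq|s|.
\end{align*}
Note that $\hat\varphi\geq0$ and $\int\varphi=\frac83\sqrt{n+2}$.

Let $\nu$ be a measure on $\PP$ with $\err_1(\nu)=0$. We may assume it is atomic. Its mass per period is $R^n$. Parametrize $\beta_i$ by arclength on $[0,L_i)$, and write $\nu$ as the periodization of the sum of the images of measures $w_i$ on these intervals, of masses $W_i$. Extend $w_i$ periodically, and extend $\beta_i$ by $\beta_i(s+L_i)=\beta_i(s)+R\e_1$. Then
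\begin{align*}
R^n\int K^2&=\sum_i\int_{[0,L_i)}\int_{\R^n}K(\beta_i(s)-x)^2\dd\nu(x)\dd w_i(s)
\geq\sum_i\int_{[0,L_i)}\int_\R\varphi(s-s')\dd w_i(s')\dd w_i(s)\\
&\geq\Big(\int\varphi\Big)\sum_i\frac{W_i^2}{L_i}\geq\Big(\int\varphi\Big)\frac{R^{2n}}{\sum_iL_i}.
\end{align*}
The second inequality keeps only the constant term of a Fourier series with nonnegative terms, and the third is Cauchy--Schwarz. Hence $\dens\PP\geq\int\varphi/\int K^2$.
\end{proof}
\end{Prop}

We come to the central step. An almost exact measure need not be correctable by changing its weights, since there may be band-limited functions which vanish on the whole trace. Small clusters of new points can be visited cheaply, but only in the directions of $\R^m$. We therefore add a sparse sampling set which also sees the other directions, and use horizontal clusters to control the sum of the values on this set. That sampling sets can lie on curves of very small density was shown in~\cite{gruv}. Here we need the stronger, one-sided estimate~\eqref{eq:robust}.

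\begin{Thm} \label{thm:absorb}
For each $\theta\in(0,1/4)$ there is $\tau>0$ with the following property. If a pattern $\PP$ carries a measure $\nu$ with $\err_1(\nu)\leq\tau$, then there is an exact pattern $\QQ$ whose trace contains a $(1+\theta)$-robust set, and
\begin{align*}
\dens\QQ\leq(1+3\theta)^{n-1}\dens\PP+\theta.
\end{align*}
\begin{proof}
Throughout, $F\in\B_{1+\theta}$, and points of $\R^n$ are written $(y,w)\in\R^m\times\R^{n-m}$. If $m=n$ the variable $w$ is absent. No choice made in Steps 1--3 depends on $\PP$.

\emph{Step 1: a sparse sampling set.} Since $m\geq2$, we can fix an integer $A\geq3$ with $A^{1-m}\leq\theta/4$. Let $\Lambda=A\Z^m\times\Z^{n-m}$. Applying~\eqref{eq:shannon} in the variable $w$,
\begin{align*}
\|F\|_1\leq C\sum_{j\in\Z^{n-m}}\int|F(y,j)|\dd y\leq CA^m\sum_{x\in\Lambda}\ \sup_{y\in\R^m,\ |y|\leq mA}|F(x+y)|.
\end{align*}
Use Lemma~\ref{lem:cluster} with $\delta$ so small that, by~\eqref{eq:int}, the terms in $F^\sharp$ add up to at most $\frac12\|F\|_1$. We obtain a finite set $Z_1\subset\R^m$ with $\sum_{Z_1}|z|\leq1$, and a constant $C_1$, such that
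\begin{align}
\|F\|_1\leq C_1\,\Sigma(|F|),\qquad\text{where }\Sigma(H):=\sum_{x\in\Lambda}\sum_{z\in Z_1}H(x+z). \label{eq:step1}
\end{align}

\emph{Step 2: writing $\Sigma(F)$ as an integral.} Choose a real Schwartz function $\Phi$ on $\R^m$ with integral $1$ and spectrum in the ball of radius $\theta$. Define
\begin{align*}
SF(y,w)=\sum_{y'\in A\Z^m}\sum_{z\in Z_1}\Phi(y-y'-z)\,F(y'+z,w).
\end{align*}
By~\eqref{eq:point} and~\eqref{eq:int} the series converges in $L^1$, and $\|SF\|_1\leq C_S\|F\|_1$. Each term has frequencies at most $\theta$ in $y$ and at most $1+\theta$ in $w$. Together with~\eqref{eq:shannon} this gives
\begin{align}
SF\in\B_{1+2\theta},\qquad\int SF\dd x=\Sigma(F). \label{eq:step2}
\end{align}
The point is that $SF(x)$ involves only the values of $F$ on $x+\R^m$. Splitting the series at distance $r\geq1$ from $x$ and using~\eqref{eq:point} for the tail,
\begin{align*}
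|SF(x)|\leq C\sup_{y\in\R^m,\ |y|\leq r}|F(x+y)|+Cr^{-1}F^\sharp(x),
\end{align*}
with $C$ independent of $r$. By Lemma~\ref{lem:cluster}, for any $\delta>0$ there are therefore a nonempty finite set $Z_2\subset\R^m$ with $\sum_{Z_2}|z|\leq\theta/4$ and a constant $C_2>0$ such that
\begin{align}
|SF(x)|\leq C_2\sum_{z\in Z_2}|F(x+z)|+\delta F^\sharp(x). \label{eq:step2b}
\end{align}

\emph{Step 3: the one-sided estimate.} Let $\nu$ be any periodic positive measure with discrete support and $\err_{1+2\theta}(\nu)\leq\tau\leq1$. By~\eqref{eq:carleson} and~\eqref{eq:int} we have $\int F^\sharp\dd\nu\leq C_3\|F\|_1$, where $C_3$ depends only on $n$. From~\eqref{eq:step2} and~\eqref{eq:step2b},
\begin{align*}
\Sigma(F)\leq\int SF\dd\nu+C_S\tau\|F\|_1\leq C_2\sum_{z\in Z_2}\int|F(x+z)|\dd\nu(x)+(C_3\delta+C_S\tau)\|F\|_1.
\end{align*}
Translates of $F$ belong to $\B_{1+\theta}$, so
\begin{align*}
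\int|F(x+z)|\dd\nu(x)\leq\int F\dd x+\tau\|F\|_1+2\int F^-(x+z)\dd\nu(x).
\end{align*}
Put $E=(\Lambda+Z_1)\cup(\supp\nu+Z_2)$ and let $q$ be the cardinality of $Z_2$. Since $\Sigma(|F|)=\Sigma(F)+2\Sigma(F^-)$, \eqref{eq:step1} yields
\begin{align*}
\|F\|_1\leq C_1C_2q\int F\dd x+C_1\big(C_3\delta+C_S\tau+C_2q\tau\big)\|F\|_1+C\sum_{x\in E}F^-(x).
\end{align*}
First choose $\delta=1/(4C_1C_3)$, which fixes $Z_2$ and $C_2$. Then choose $\tau\leq1$ with $C_1(C_S+C_2q)\tau\leq1/4$. The middle term is absorbed by the left-hand side, and $E$ satisfies~\eqref{eq:robust} with $a=1+\theta$.

\emph{Step 4: the new pattern.} Now let $\PP$ and $\nu$ be as in the statement. Following Remark~\ref{rem:ops}, enlarge the period and contract by a factor $s\in[1+2\theta,1+3\theta]$ chosen so that the new period $R$ is a multiple of $A$. Then make $\nu$ atomic, with at most $R^n$ atoms per period. Now $\err_{1+2\theta}(\nu)\leq\tau$, so the set $E$ of Step 3 is $R\Z^n$-periodic and $(1+\theta)$-robust.

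To visit $E$, insert at each atom $x$ a round trip to $x+z$ for every $z\in Z_2$. This adds at most $\theta/2$ to the density. Then add the lines parallel to $\e_1$ through $\Lambda$, with round trips from each $x\in\Lambda$ to the points of $x+Z_1$. This adds at most $A^{1-m}+2A^{-m}\leq\theta/2$. Call the result $\QQ$.

It remains to see that $\QQ$ is exact. Let $f$ be a real $R\Z^n$-periodic trigonometric polynomial with frequencies $|\xi|\leq1$ which is nonnegative on $E$. Take a nonnegative Schwartz function $H$ with integral $1$ and spectrum in the open ball of radius $\min(\theta,2\pi/R)$. The mean of $f$ equals $\int Hf\dd x$, which is nonnegative by~\eqref{eq:robust}. By Farkas' Lemma, the mean on this space of polynomials is a nonnegative combination of evaluations at the finitely many points of $E/R\Z^n$. These coefficients, multiplied by $R^n$, define a measure on $\QQ$ with $\err_1=0$.
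\end{proof}
\end{Thm}

\section{The asymptotic length} \label{sec:weyl}

Write $c=c(n,m)$. Near any $p\in M$ choose an orthonormal frame $Y_1,\dots,Y_m$ of $\D$. Straightening $Y_1$ and then making a linear change of coordinates, we obtain an \emph{adapted chart} centred at $p$: the metric is Euclidean at $0$, and
\begin{align*}
Y_1\equiv\e_1,\qquad Y_k(0)=\e_k,\quad k=2,\dots,m.
\end{align*}

\begin{Prop} \label{prop:upper}
$\limsup_{N\to\infty}N^{1-n}L(N)\leq c\vol(M)$.
\begin{proof}
Fix $\theta\in(0,1/4)$. Theorem~\ref{thm:absorb}, applied to an exact pattern of density at most $c+\theta$, gives a pattern $\QQ$ of some period $R$, with
\begin{align*}
\dens\QQ\leq(1+3\theta)^{n-1}(c+\theta)+\theta,
\end{align*}
whose trace contains a $(1+\theta)$-robust set $E$. Let $\eta$ be given by Proposition~\ref{prop:transfer}.

\emph{Step 1: lifting a row.} Work in an adapted chart, on the cube $[-2r,2r]^n$. A \emph{row} is a concatenation of consecutive $R\e_1$-translates of one translate $\beta$ of a path of $\QQ$. Consider a row which lies within a bounded distance of $[-rN,rN]^n$. It consists of at most $2rN/R+O(1)$ translates. Its \emph{lift} is the horizontal path which starts at $1/N$ times the initial point of the row, and which solves
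\begin{align*}
\cv{x}'=N^{-1}\sum_{k=1}^m(\beta'\cdot\e_k)\,Y_k(\cv{x})
\end{align*}
along each translate in turn. The length of the lift is $1/N$ times that of the row. Along one translate, starting from a point $x$, we have
\begin{align*}
\cv{x}(t)=x+N^{-1}\sum_{k=1}^m\big((\beta(t)-\beta(0))\cdot\e_k\big)Y_k(x)+O(N^{-2}).
\end{align*}
Since $Y_1\equiv\e_1$, the final point is $x+N^{-1}R\e_1+O(N^{-2})$. So the error accumulated at the ends of the translates is $O(r/N)$. Since $Y_k(x)=\e_k+O(r)$, the further error inside a translate is also $O(r/N)$. For large $N$ the implied constants depend on $\QQ$ and the chart, but not on $r$. Hence, if $r$ is small and $N$ is large, the lift remains in $[-2r,2r]^n$ and stays within $\eta/N$ of the row scaled by $1/N$. We also take $r$ so small that the distortion on $[-2r,2r]^n$ is less than $1+\theta/2$.

\emph{Step 2: covering $M$.} Finitely many of these sets $(-r,r)^n$ cover $M$. Take a triangulation so fine that each closed simplex lies in one of them, and cover each $n$-simplex by finitely many open coordinate cubes inside that set. This can be done so that the Euclidean volumes of all the cubes $Q_j$ satisfy
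\begin{align*}
\sum_j|Q_j|\leq(1+\theta)^n\vol(M).
\end{align*}
For each $j$ take the translates of the paths of $\QQ$ by all the vectors of $R\Z^n$ lying in a cube concentric with $NQ_j$, whose side is larger by a suitable constant. They contain $E\cap NQ_j$ and they form $O(N^{n-1})$ rows. The lifts of all these rows satisfy the hypothesis on $X$ in Proposition~\ref{prop:transfer}. Their total length is
\begin{align*}
\Big(\dens\QQ\sum_j|Q_j|+o(1)\Big)N^{n-1}.
\end{align*}

\emph{Step 3: closing up.} Given $\varepsilon>0$, by compactness and the Chow--Rashevskii Theorem there is a finite subset of $M$ which can be reached from every point by a horizontal path of length at most $\varepsilon$. Join its points by horizontal paths into a connected graph, which does not depend on $N$. There are $O(N^{n-1})$ lifts, so Lemma~\ref{lem:join} puts all of them on one closed horizontal path with extra length $\varepsilon\,O(N^{n-1})+O_\varepsilon(1)$.

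For large $N$, Proposition~\ref{prop:transfer} and Lemma~\ref{lem:time} show that this path can be parametrized as an $N$-design. Let $N\to\infty$, then $\varepsilon\to0$, and then $\theta\to0$.
\end{proof}
\end{Prop}

The opposite inequality holds locally.

\begin{Prop} \label{prop:lower}
Let $\cv{x}_N$ be $\varepsilon_N$-approximate $N$-designs, where $\varepsilon_N\to0$ along a sequence $N\to\infty$. Let $\ell_N$ be $N^{1-n}$ times the arclength measure of $\cv{x}_N$ on $M$, counted with multiplicity. If $\ell_N$ converges weakly to a finite measure $\ell_\infty$, then $\ell_\infty\geq c\vol$.
\begin{proof}
We may take all the periods equal to $1$. Let $p$ be a Lebesgue point of $\ell_\infty$ with respect to $\vol$, and $\ell$ the density there. It suffices to show that $\ell\geq c$. Work in an adapted chart at $p$. There are radii $r_N\to0$ with $Nr_N\to\infty$ and
\begin{align}
\ell_N(B(0,r_N))\leq(\ell+o(1))\,|B(0,r_N)|. \label{eq:ball}
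\end{align}
Fix $\theta\in(0,1/4)$ and take $\tau$ from Theorem~\ref{thm:absorb}. We shall choose $W\geq1$ large and $\eta\leq1$ small, then $R$ large, and finally $N$ large. Constants denoted by $C$ depend only on $n$ and $\theta$. Let $Q_t=[-R/2-t,R/2+t]^n$.

\emph{Step 1: a good window.} Consider the weight
\begin{align*}
H=\mathbf 1_{Q_{W+1}}+\sqrt R\,\mathbf 1_{Q_{W+1}\setminus Q_W}.
\end{align*}
For fixed $W$ we have $R^{-n}\int H\to1$ as $R\to\infty$. Average $N^n\int H(N(x-x'))\dd\ell_N(x)$ over $x'\in B(0,r_N-nR/N)$. By~\eqref{eq:ball}, this quantity is at most $(\ell+o(1))\int H$ at some point $x'=p_N$. Let $\gamma_N$ be the image under $x\mapsto N(x-p_N)$ of the part of $\cv{x}_N$ in the chart. Since $p_N\to0$, for large $R$ and then large $N$ we get
\begin{align}
\int_{\gamma_N}H\dd s\leq(\ell+\theta)R^n, \label{eq:window}
\end{align}
where $s$ is Euclidean arclength.

The occupation measures\footnote{The occupation measure of a $1$-periodic trajectory is the image of Lebesgue measure on $[0,1]$.} of the $\cv{x}_N$ tend weakly to $\mu$, so for large $N$ the curve is not confined to $Q_{W+1}$. Keep those maximal arcs of $\gamma_N$ in the interior of $Q_{W+1}$ which meet $Q_W$. Each has length at least $1$ in $Q_{W+1}\setminus Q_W$. By~\eqref{eq:window} there are at most $(\ell+\theta)R^{n-1/2}$ of them, and their total length is at most $(\ell+\theta)R^n$.

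\emph{Step 2: a pattern.} The angle between these arcs and $\R^m$ tends to $0$ as $N\to\infty$, and their lengths stay bounded. So for large $N$ each arc lies within $C\eta$ of a plane $\R^m\times\{w\}$ with $w\in\eta\Z^{n-m}\cap[-R,R]^{n-m}$. Project it orthogonally onto that plane and replace it by a fine inscribed polygon. Lengths do not increase, and every point of $\gamma_N\cap Q_W$ is within $C\eta$ of a polygon.

In each of these $O_\eta(R^{n-m})$ planes apply Lemma~\ref{lem:join}, taking for $\Gamma$ a cubic grid of mesh $R^{1/4}$ in $[-R,R]^m$. Since $m\geq2$, this grid has length $O(R^{m-1/4})$. To the closed polygon so obtained append a segment $R\e_1$. The total extra length is
\begin{align*}
O_\eta(R^{n-m})\cdot O(R^{m-1/4})+(\ell+\theta)R^{n-1/2}\cdot O(R^{1/4}),
\end{align*}
which is at most $\theta R^n$ for large $R$. We have built a pattern $\PP$ of period $R$ with $\dens\PP\leq\ell+2\theta$.

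\emph{Step 3: an almost exact measure on $\PP$.} Write $\mathrm{d}\mu=\rho\dd x$ in the chart. Fix a smooth cutoff $0\leq\psi\leq1$, equal to $1$ near $0$, supported where $\rho\leq2\rho(0)$ and the distortion is less than $1/(1-\theta)$. Define $\nu_N$ by
\begin{align*}
\int F\dd\nu_N=\frac{N^n}{\rho(0)}\int_0^1\psi(\cv{x}_N(t))\,F\big(N(\cv{x}_N(t)-p_N)\big)\dd t.
\end{align*}
For a Schwartz function $F\in\B_{1-\theta}$, Lemma~\ref{lem:chart}(2) and the approximate design property give
\begin{align}
\int F(x-v)\dd\nu_N(x)=\frac1{\rho(0)}\int F(x-v)\,(\psi\rho)(p_N+x/N)\dd x+O(\varepsilon_N+N^{-1}), \label{eq:test}
\end{align}
uniformly in $v\in\R^n$. The choice $F=F_0$ shows that $\|\nu_N\|_*\leq C$ for large $N$. Fix an even Schwartz function $k\in\B_{1-\theta}$ with $\hat k=1$ on $\{|\xi|\leq1-2\theta\}$. By~\eqref{eq:test}, $k*\nu_N\to1$ uniformly on $Q_W$.

Let $\phi$ be the indicator function of $Q_0$ mollified at scale $W$. Thus $0\leq\phi\leq1$, $\supp\phi\subset Q_W$, $|\nabla\phi|\leq C/W$, and the $R\Z^n$-translates of $\phi$ add up to $1$. We have
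\begin{align*}
\big|k*(\phi\nu_N)(v)-\phi(v)\,(k*\nu_N)(v)\big|\leq\int|k(v-x)|\,|\phi(x)-\phi(v)|\dd\nu_N(x)\leq\frac{C}{W\,(1+\dist(v,Q_W))^{n+1}}.
\end{align*}
Let $\nu'$ be the $R\Z^n$-periodization of $\phi\nu_N$. For $R\geq2W+2$ we have $\|\nu'\|_*\leq C$, and summing the last estimate over the translates gives $\|k*\nu'-1\|_\infty\leq C/W+o(1)$.

Now move each point of $\supp(\phi\nu_N)$ by at most $C\eta$ onto the polygons of Step 2, by a Borel map, and periodize. We obtain a measure $\nu$ on $\PP$ with
\begin{align*}
\|k*\nu-1\|_\infty\leq C(W^{-1}+\eta)+o(1).
\end{align*}
We choose $W$ and $\eta$ so that this is at most $\tau$ for large $N$. Since $F=k*F$ for $F\in\B_{1-2\theta}$, it follows that $\err_{1-2\theta}(\nu)\leq\tau$.

Finally, contract $\PP$ by the factor $s=1/(1-2\theta)$ and apply Theorem~\ref{thm:absorb}. This produces an exact pattern, so
\begin{align*}
c\leq\Big(\frac{1+3\theta}{1-2\theta}\Big)^{n-1}(\ell+2\theta)+\theta.
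\end{align*}
Letting $\theta\to0$ we conclude that $c\leq\ell$.
\end{proof}
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds~\eqref{eq:bounds} are Proposition~\ref{prop:bounds}. In (2), any subsequence along which $N^{1-n}\len(\cv{x}_N)$ is bounded has a further subsequence along which $\ell_N$ converges weakly. By Proposition~\ref{prop:lower} the limit dominates $c\vol$, which proves the inequality. If the total masses tend to $c\vol(M)$, then every such limit equals $c\vol$, which proves the rest of (2). Item (1) follows from (2) and Proposition~\ref{prop:upper}.
\end{proof}

\section{Existence of designs with bounded speed} \label{sec:existence}

The connecting paths in Proposition~\ref{prop:upper} may pile up in small regions, which must then be crossed very fast. To bound the speed we have to spread them out. We do so with there-and-back loops through a point where the endpoint map has full rank, in the spirit of the return method~\cite{coron}.

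\begin{Lem} \label{lem:spread}
There is $C$ such that, for every small $h>0$, some periodic trajectory of speed at most $1$ passes within $Ch$ of every point of $M$ and spends, in each period, a time at most $Ch$ in any ball of radius $h$.
\begin{proof}
Fix $p\in M$, an orthonormal frame $Y_1,\dots,Y_m$ of $\D$ near $p$, and a small closed $(n-1)$-disc $D$ centred at $p$ and transverse to every $Y_k$. Write $e^{tY}$ for the flow of $Y$. By Krener's Theorem there are indices $i_1,\dots,i_n$ and $t^0\in(0,\infty)^n$, as small as we wish, such that
\begin{align*}
t\longmapsto\Psi_t(p),\qquad\Psi_t=e^{t_nY_{i_n}}\circ\dots\circ e^{t_1Y_{i_1}},
\end{align*}
has rank $n$ at $t^0$. If $D$ and $\varepsilon>0$ are small, every map $(x,s)\mapsto e^{sY_k}(x)$ embeds $D\times[-\varepsilon,\varepsilon]$. Embeddings are stable under $C^1$-small perturbations. So we may choose $t^0$, with $|t^0|<\varepsilon/2$, such that all the maps
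\begin{align*}
\Xi_j(x,s)=e^{sY_{i_j}}\circ e^{t^0_{j-1}Y_{i_{j-1}}}\circ\dots\circ e^{t^0_1Y_{i_1}}(x),\qquad j=1,\dots,n,
\end{align*}
are bi-Lipschitz on $D\times[-\varepsilon,\varepsilon]$. By the Implicit Function Theorem, for $x,y$ near $p$ there is $t(x,y)=t^0+O(\dist(x,y))$ with $\Psi_{t(x,y)}(x)=\Psi_{t^0}(y)$.

Take a small closed coordinate cube $D'\subset D$ centred at $p$, and subdivide it into equal cubes of side between $h$ and $2h$. List the vertices $x_1,x_2,\dots$ row after row, alternating directions, so that consecutive ones are adjacent and the first and last are corners of $D'$. From $x_l$ make a round trip covering the arc $\Xi_1(x_l,[-\varepsilon,\varepsilon])$. Then follow the $n$ arcs which make up $\Psi_{t(x_l,x_{l+1})}$, and go backwards along the $n$ arcs which make up $\Psi_{t^0}$, arriving at $x_{l+1}$.

This path is $O(h)$-dense in the neighborhood $\Xi_1(D'\times[-\varepsilon,\varepsilon])$ of $p$. Each of its arcs is, at flow time $s$, within $O(h)$ of $\Xi_j(x_l,s)$ for some pair $(j,l)$, and each pair occurs a bounded number of times. Since the $\Xi_j$ are bi-Lipschitz, a ball of radius $2h$ meets $O(1)$ arcs, each along a length $O(h)$.

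Cover $M$ by finitely many such neighborhoods. Fix, independently of $h$, horizontal paths between all the corners of the corresponding cubes, and use a bounded number of them to join our paths into a closed one. The fixed paths also have length $O(h)$ in every ball of radius $2h$. Run through the closed path at unit speed, except within length $h$ of the ends of its arcs, where we come smoothly to a stop at the price of a time $O(h)$.
\end{proof}
\end{Lem}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
The spaces $\Pi_N$ increase with $N$, so we may assume that $N$ is large. Apply Proposition~\ref{prop:transfer} to the $2$-robust set $\Z^n$ and a fixed finite cover of $M$. Let $\gamma$, of period $S$, be given by Lemma~\ref{lem:spread} with $h=h_0/N$. If the constant $h_0$ is small enough, then $\int f\dd\mu\geq\kappa\|f\|_1$ for every $f\in\Pi_N$ which is nonnegative on $\gamma$.

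On the other hand, $\gamma$ spends a time $O(1/N)$ in each ball of radius $1/N$. Take a partition of unity $\{\psi_j\}$ subordinate to the cover. The function $F$ which Lemma~\ref{lem:chart}(1) associates with $\psi_jf$ has $\|F\|_1\leq CN^n\|f\|_1$. So~\eqref{eq:point} and~\eqref{eq:int} give
\begin{align*}
\int_0^S|f(\gamma(s))|\dd s\leq C'N^{n-1}\|f\|_1,\quad\forall f\in\Pi_N.
\end{align*}
If $T>C'N^{n-1}/\kappa$, the functional $J(f)=T\int f\dd\mu-\int_0^Sf(\gamma(s))\dd s$ therefore satisfies the hypothesis of Lemma~\ref{lem:time}. We obtain a smooth periodic $w>0$ with
\begin{align*}
T\int f\dd\mu=\int_0^Sf(\gamma(s))\,(1+w(s))\dd s,\quad\forall f\in\Pi_N.
\end{align*}
The time change $\mathrm{d}t=(1+w)\dd s$ turns $\gamma$ into an $N$-design and does not increase its speed. Taking $f=1$ shows that the new period is $T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{as} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

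\bibitem{araujo} G.~Ara\'ujo, \emph{Periodic trajectory tracking for control-affine driftless systems on compact Lie groups}, arXiv:1902.03058.

\bibitem{bhh} J.~Beardwood, J.~H. Halton and J.~M. Hammersley, \emph{The shortest path through many points}, Proc. Cambridge Philos. Soc. \textbf{55} (1959), 299--327.

\bibitem{brv} A.~Bondarenko, D.~Radchenko and M.~Viazovska, \emph{Optimal asymptotic bounds for spherical designs}, Ann. of Math. \textbf{178} (2013), 443--452.

\bibitem{coron} J.-M. Coron, \emph{Global asymptotic stabilization for controllable systems without drift}, Math. Control Signals Systems \textbf{5} (1992), 295--312.

\bibitem{ehler} M.~Ehler, \emph{Optimal asymptotic bounds for design curves on manifolds}, arXiv:2611.01895.

\bibitem{ehlertorus} M.~Ehler, \emph{Optimal bounds for design curves on the torus}, arXiv:2611.03362.

\bibitem{eg} M.~Ehler and K.~Gr\"ochenig, \emph{$t$-design curves and mobile sampling on the sphere}, Forum Math. Sigma \textbf{11} (2023), e105.

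\bibitem{gruv} K.~Gr\"ochenig, J.~L. Romero, J.~Unnikrishnan and M.~Vetterli, \emph{On minimal trajectories for mobile sampling of bandlimited fields}, Appl. Comput. Harmon. Anal. \textbf{39} (2015), 487--510.

\bibitem{lindblad} A.~Lindblad, \emph{Asymptotically short generalizations of $t$-design curves}, arXiv preprint, 2025.

\bibitem{lmn} Y.~Liokumovich, F.~C. Marques and A.~Neves, \emph{Weyl law for the volume spectrum}, Ann. of Math. \textbf{187} (2018), 933--961.

\bibitem{mnw} H.~N. Mhaskar, F.~J. Narcowich and J.~D. Ward, \emph{Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature}, Math. Comp. \textbf{70} (2001), 1113--1130.

\bibitem{spr} H.~B. Silveira, P.~S. Pereira da Silva and P.~Rouchon, \emph{A time-periodic Lyapunov approach for motion planning of controllable driftless systems on $\mathrm{SU}(n)$}, arXiv:0902.4437.

\bibitem{sontag} E.~D. Sontag, \emph{Universal nonsingular controls}, Systems Control Lett. \textbf{19} (1992), 221--224.

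\end{thebibliography}

\end{document}
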